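# Neural Operators without Labels: Global Convergence and Optimal Rates for Physics-Informed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study neural operators that are trained on the residual of a partial differential equation, without solution data. For nonlinear equations this loss is non-convex even in function space, so overparameterization alone does not ensure convergence. We prove that a simple rule for rescaling the inputs makes the training of a shallow tanh neural operator converge from random initialization. The result covers analytic equations with a smooth, locally stable solution branch, including the two-dimensional Navier–Stokes equations at any positive viscosity. No source or capacity condition is assumed, and the width does not depend on the feature dimension. On any sequence of $n$ inputs, gradient descent has cumulative clipped squared error at most $n^\eta$, with $\eta>0$ arbitrarily small. A Gauss–Newton variant exceeds an error of order $\varepsilon$ at most $\varepsilon^{-1/\beta-\eta}$ times, where $\beta>1$ measures the smoothness of the inputs. Under every input distribution, its error therefore decays in probability almost like $n^{-\beta}$. Both exponents are optimal, even among learners that receive exact solutions.

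## 1 Introduction

Neural operators (NOs) are widely used as surrogates for solution operators of partial differential equations (PDEs). In supervised training, every label costs one run of a numerical solver. *Physics-informed* training avoids this cost: the network sees only input functions and is adjusted to reduce the residual of the equation (Wang et al., 2021; Li et al., 2024). However, training on residuals can fail even for simple equations (Krishnapriyan et al., 2021).

Most of the available theory concerns labelled data. Nguyen and Mücke (2024, 2026) treat a shallow NO trained by gradient descent (GD) as a random feature approximation of an operator-valued neural tangent kernel (NTK), and obtain minimax rates. Their source and capacity conditions are hypotheses that are not verified for a PDE. Their width also grows quadratically in the feature dimension, which must be large if a neuron is to see the whole input function.

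A second line of work uses the analyticity of solution operators to prove algebraic rates from labelled data (Adcock et al., 2024; Reinhardt et al., 2024; Hoang et al., 2026). The networks in the first two papers are exact minimizers of the empirical risk. Brugiapaglia et al. (2026) ask whether fully trainable networks can beat the Monte Carlo rate $n^{-1/2}$ on noiseless data.

For physics-informed learning there are approximation bounds (De Ryck and Mishra, 2022), results on the training loss in the NTK regime (Xu et al., 2024), and convergence results for networks that solve a single PDE instance (Zhao and Luo, 2025; Riedl et al., 2026). We know of no rate for the error that a trained physics-informed NO makes on new inputs.

**Contribution.** We prove such rates for nonlinear equations, with no monotonicity or small-data assumption. All weights are trained, starting from a Gaussian initialization. Before each step, the input is scaled up from zero until the residual reaches a tolerance, and the step is taken at that scaled input.

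The analysis has three ingredients.

1. The scaling rule keeps every step in the region where the equation is nearly linear.
2. Tanh random features approximate analytic operators uniformly to accuracy $\xi$, with coefficients of norm $\xi^{-o(1)}$. This replaces the source condition.
3. The tangent features are nearly low-dimensional, uniformly in the input. This replaces the capacity condition.

We also prove a matching lower bound. Table 1 summarizes the rates.

**Table 1.** Rates in the number $n$ of input functions. The last row holds in probability; the others are root mean square errors, clipped in Theorem 3.4. ERM denotes empirical risk minimization.

| Reference | Labels | Method | Target | Rate |
|---|---|---|---|---|
| Nguyen and Mücke (2026) | noisy | GD | source $r$, capacity $b$ | $n^{-r/(2r+b)}$ |
| Reinhardt et al. (2024) | noisy | ERM | analytic | slower than $n^{-1/2}$ |
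| Adcock et al. (2024) | exact | ERM, designed layers | analytic, quasi-uniform inputs | faster than $n^{-1/2}$ |
| Theorem 3.4 | none | GD | analytic | $n^{-1/2+\eta}$ |
| Theorem 3.5 | none | Gauss–Newton | analytic | $n^{-\beta+\eta}$ |

Section 2 describes the architecture and the algorithms. Section 3 states and discusses the results, and Section 4 concludes. Appendix A verifies the assumptions for three PDEs, and Appendix B contains the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Sobolev and Hölder spaces are denoted by $H^k$ and $C^k$. Parameters carry the Euclidean norm, linear maps carry the operator norm, and $T^*$ is the adjoint of $T$.

## 2 Mathematical Framework

Let $\mathcal U$ be a Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, and let $\mathcal K\subset\mathcal U$ be the set of admissible inputs. Solutions are real functions on $\mathcal X$, which is $\mathbb T^d$ or a Lipschitz domain in it. One coordinate may be time. Errors are measured in a Banach space $\mathcal V\supset H^k(\mathcal X)$ with $\|v\|_{\mathcal V}\le\|v\|_{H^k}$, where $k\ge0$ is an integer.

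The equation is written as
$$\mathcal R(u,v)=0,\qquad \mathcal R:\mathcal U\times\mathcal V\to\mathcal W .$$
The Hilbert space $\mathcal W$ collects interior, boundary and initial residuals. We assume that $\mathcal R$ and its derivative $\mathcal R'=\partial_v\mathcal R$ are continuous. The target is a solution branch $G^*:\mathcal K\to\mathcal V$, so that $\mathcal R(u,G^*(u))=0$. The learner can evaluate $\mathcal R$ and $\mathcal R'$, but not $G^*$.

### 2.1 Motivation: Physics-Informed Neural Operators

**Shallow NOs.** Let $(\chi_j)$ be the real trigonometric basis of $L^2(\mathbb T^d)$, ordered by frequency. Fix $q>k+d$ and a truncation level $p$. For $j\in[p]$, put
$$A_j(u)=\sqrt j\,\log(j+1)\,\langle u,e_j\rangle,\qquad c_j=j^{-q/d}\chi_j .$$
The feature vector $J(u)(x)=(1,A(u),c(x))$ has dimension $\tilde d=2p+1$. With $\sigma=\tanh$ and $\theta=(a_m,b_m)_{m\in[M]}$, define
$$G_\theta(u)(x)=\frac1{\sqrt M}\sum_{m=1}^Ma_m\Big[\sigma\big(\langle b_m,J(u)(x)\rangle\big)-\sigma\big(\langle b_m,J(0)(x)\rangle\big)\Big].$$
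This is the architecture of Nguyen and Mücke (2026) with a finite-rank operator $A$ and no skip connection, centered so that $G_\theta(0)=0$.

We use their symmetric initialization. The width $M$ is even. For $m\le M/2$, the vectors $b_m=b_{m+M/2}$ are drawn independently from $\pi=N(0,I_{\tilde d})$, and $a_m=1=-a_{m+M/2}$. Hence $G_{\theta_0}=0$. We write $\nabla G_\theta(u)$ for the derivative in $\theta$, a linear map from parameters to $H^k(\mathcal X)$.

**Relation to operator-valued kernels.** The physics-informed loss is $\frac12\|\mathcal R(u,G_\theta(u))\|_{\mathcal W}^2$. Its tangent features $\mathcal R'(u,G_\theta(u))\nabla G_\theta(u)$ generate an operator-valued random feature kernel. For a nonlinear equation, the first factor changes during training at every width. The dynamics are then not a spectral method for a fixed kernel, and they can stall (Appendix A.2).

### 2.2 Continuation and Training: General Setup

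**Definition 2.1 (Continuation rule).** Fix a tolerance $\varepsilon>0$ and an integer $L\ge1$. Given $\theta_t$ and an input $u_t$, let $s_t$ be the first $s\in\{1/L,2/L,\dots,1\}$ with
$$\|\mathcal R(su_t,G_{\theta_t}(su_t))\|_{\mathcal W}\ge\varepsilon .$$
If there is such an $s$, the input is *rejected*. Otherwise it is *accepted*, and $s_t=1$. With $\bar u_t=s_tu_t$, set
$$r_t=\mathcal R(\bar u_t,G_{\theta_t}(\bar u_t)),\qquad T_t=\mathcal R'(\bar u_t,G_{\theta_t}(\bar u_t))\,\nabla G_{\theta_t}(\bar u_t).$$

**Gradient descent.** Every round takes one gradient step on the loss at $\bar u_t$:
$$\theta_{t+1}=\theta_t-\alpha T_t^*r_t .\tag{2.1}$$

**Gauss–Newton.** Start from $H_0=\lambda I$. An accepted input leaves $\theta_t$ and $H_t$ unchanged. For a rejected input, set
$$H_{t+1}=H_t+T_t^*T_t,\qquad\theta_{t+1}=\theta_t-H_{t+1}^{-1}T_t^*r_t .\tag{2.2}$$
This is the incremental Gauss–Newton update (Bertsekas, 1996).

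## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 3.1 (Inputs).** The set $\mathcal K$ is closed, and $su\in\mathcal K$ for all $u\in\mathcal K$ and $s\in[0,1]$. For some $\beta>1$ and $R\ge1$,
$$\sum_jj^{2\beta}\langle u,e_j\rangle^2\le R^2\qquad(u\in\mathcal K).$$

For $\mathcal U=H^\ell(\mathbb T^{d'})$, this holds for every centered closed ball of $H^{\ell+\beta d'}$.

**Assumption 3.2 (Analyticity).** We have $G^*(0)=0$. For some $k'>q+d/2$, the map $G^*$ has a holomorphic extension to the complex $1/R$-neighborhood of $\mathcal K$, with values in $H^{k'}(\mathcal X)$. The extension is bounded by $R$ and real on real inputs.

**Assumption 3.3 (Local Stability).** For some $\kappa\ge1$, all $u\in\mathcal K$ and all $h\in\mathcal V$,
$$\kappa^{-1}\|h\|_{\mathcal V}\le\|\mathcal R'(u,G^*(u))h\|_{\mathcal W}\le\kappa\|h\|_{\mathcal V}.$$
If $\|h\|_{\mathcal V}\le1$, then also $\|\mathcal R'(u,G^*(u)+h)-\mathcal R'(u,G^*(u))\|\le\kappa\|h\|_{\mathcal V}$.

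This is the classical notion of a nonsingular branch (Brezzi et al., 1980). The equation may have other solutions, and the loss may have spurious local minima.

**Theorem 3.4.** *Suppose Assumptions 3.1–3.3 hold. There is $\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$, $0<\varepsilon\le(36\kappa^3)^{-1}$, $\eta\in(0,\frac12]$ and $\delta\in(0,1)$. Let*
$$n\ge n_0,\qquad M,p\ge n^{1+\eta},\qquad L\ge M^\eta/\varepsilon .$$
*Then, with probability at least $1-\delta$ over the initialization, the iteration (2.1) satisfies*
$$\sum_{t=0}^{n-1}\min\big\{1,\|G_{\theta_t}(u_t)-G^*(u_t)\|_{\mathcal V}^2\big\}\le n^\eta$$
*simultaneously for all sequences $u_0,\dots,u_{n-1}\in\mathcal K$. The constants $\alpha_0$ and $n_0$ do not depend on $M,p,L$.*

**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold, and fix $\eta\in(0,\frac12]$ and $\delta\in(0,1)$. Let*
$$0<\varepsilon\le\varepsilon_0,\qquad\lambda=\varepsilon^{2-1/\beta},\qquad M,p\ge\varepsilon^{-5},\qquad L\ge M^\eta/\varepsilon .$$
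*Then, with probability at least $1-\delta$ over the initialization, the following holds simultaneously for all infinite sequences in $\mathcal K$. The iteration (2.2) rejects at most $\varepsilon^{-1/\beta-\eta}$ inputs, and every accepted input satisfies*
$$\|G_{\theta_t}(u_t)-G^*(u_t)\|_{\mathcal V}\le2\kappa\varepsilon .$$
*The constant $\varepsilon_0>0$ does not depend on $M,p,L$.*

In both theorems, the error at $u_t$ is measured before the network is trained on $u_t$. They therefore imply generalization bounds.

**Corollary 3.6.** *Let $u_0,\dots,u_{n-1},u$ be independent draws from any distribution $\rho$ on $\mathcal K$. Let $\widehat G=G_{\theta_t}$, with $t$ uniform on $\{0,\dots,n-1\}$. For every initialization in the event of the respective theorem,*
$$\mathbb E\min\big\{1,\|\widehat G(u)-G^*(u)\|^2_{\mathcal V}\big\}\le n^{-1+\eta}\quad\text{for (2.1)},$$
$$\mathbb P\big(\|\widehat G(u)-G^*(u)\|_{\mathcal V}>2\kappa\varepsilon\big)\le\frac{\varepsilon^{-1/\beta-\eta}}n\quad\text{for (2.2)}.$$

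For the lower bound, take $\mathcal X=\mathbb T^d$, $\mathcal V=\mathcal W=H^k$, and let $\mathcal K$ be the full ellipsoid with $R=1$. Let $\mathcal G$ consist of the operators $G^*(u)=g(u)\mathbf 1$, where $g$ is a real polynomial with $g(0)=0$ and $|g|\le1$ on the complex ball of radius $2$. With $\mathcal R(u,v)=v-G^*(u)$, these satisfy Assumptions 3.1–3.3 with $R=\kappa=1$.

**Theorem 3.7.** *For every $\eta>0$ there is $c>0$ with the following property. Let $n\ge1$ and $0<\varepsilon\le c$. Consider any learner $\widehat G$ that receives $n$ independent inputs $u_i\sim\rho$, together with the exact values $G^*(su_i)$ for all $s\in[0,1]$. Then there are $\rho$ and $G^*\in\mathcal G$ such that, for a fresh input $u\sim\rho$,*
$$\mathbb P\big(\|\widehat G(u)-G^*(u)\|_{\mathcal V}\ge\varepsilon\big)\ge c\min\Big\{1,\frac{\varepsilon^{-1/\beta+\eta}}n\Big\}.$$

### 3.2 Discussion

**Discussion of the theorems.** At any fixed confidence level, Gauss–Newton training attains the error $n^{-\beta'}$ for every $\beta'<\beta$. Theorem 3.7 shows that no exponent above $\beta$ is possible. With $\varepsilon=c$, it also shows that the mean squared error cannot beat $1/n$ uniformly over input distributions. GD is therefore optimal in that sense, up to $n^\eta$.

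Thus, counted in input functions, residuals give the same exponents as exact labels. The lower bound concerns black-box access to a class of equations. It does not say that the exponent is optimal for each particular PDE.

The inputs may depend on past iterates, so adaptive sampling and distribution shift within $\mathcal K$ are covered. If rejected inputs are presented for as long as any exist, then (2.2) reaches error $2\kappa\varepsilon$ on all of $\mathcal K$ after at most $\varepsilon^{-1/\beta-\eta}$ updates. This matches the exponent that Li and Zhang (2026) obtain for Kolmogorov widths of holomorphic images.

**Comparison with prior work.** In contrast to Nguyen and Mücke (2026), the assumptions here concern only the equation and its inputs, and the required width is independent of $\tilde d$. Their theory allows label noise and general spectral filters, which we do not consider.

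Brugiapaglia et al. (2026) pose their question for ERM in mean square. Corollary 3.6 and Remark B.4 give a positive answer for an explicit algorithm, with the error measured in probability. By Theorem 3.7, a mean square version needs restrictions on $\rho$, such as those of Adcock et al. (2024).

**Origin of the techniques.** Curricula, causal weighting and second-order updates are established in physics-informed practice (Krishnapriyan et al., 2021; Wang et al., 2024; Müller and Zeinhofer, 2023). Our proofs use the tangential cone condition of Hanke et al. (1995), and skipping small residuals appears in Haltmeier et al. (2007).

The comparator argument is of perceptron type, as in Ji and Telgarsky (2020), and the determinant potential follows Cesa-Bianchi et al. (2005). Fourier representations of sigmoidal networks go back at least to Barron (1993). Coordinate splittings and weighted index sets are standard for parametric PDEs (Cohen and DeVore, 2015).

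## 4 Conclusion

With continuation in the input amplitude, a shallow NO learns analytic solution operators from residuals alone, at rates whose exponents exact labels cannot improve.

We assumed that inner products in $\mathcal W$ are computed exactly, and each input costs up to $L$ residual evaluations. The constants depend on the equation and may be very large at small viscosity. We did not optimize the smoothness thresholds or the width in Theorem 3.5. Quadrature, rougher inputs and deep architectures are natural next steps.

## References

- Adcock, B., Dexter, N., Moraga, S. (2024). Optimal deep learning of holomorphic operators between Banach spaces. *NeurIPS*.
- Aubin, T. (1978). Équations du type Monge–Ampère sur les variétés kählériennes compactes. *Bull. Sci. Math.* 102.
- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
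- Bertsekas, D. (1996). Incremental least squares methods and the extended Kalman filter. *SIAM J. Optim.* 6.
- Brezzi, F., Rappaz, J., Raviart, P.-A. (1980). Finite dimensional approximation of nonlinear problems I. *Numer. Math.* 36.
- Brugiapaglia, S., Franco, N. R., Nelsen, N. H. (2026). A short tour of operator learning theory. arXiv:2603.00819.
- Cesa-Bianchi, N., Conconi, A., Gentile, C. (2005). A second-order perceptron algorithm. *SIAM J. Comput.* 34.
- Cohen, A., DeVore, R. (2015). Approximation of high-dimensional parametric PDEs. *Acta Numer.* 24.
- De Ryck, T., Mishra, S. (2022). Generic bounds on the approximation error for physics-informed (and) operator learning. *NeurIPS*.
- Haltmeier, M., Leitão, A., Scherzer, O. (2007). Kaczmarz methods for regularizing nonlinear ill-posed equations I. *Inverse Probl. Imaging* 1.
- Hanke, M., Neubauer, A., Scherzer, O. (1995). A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72.
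- Hoang, L. D., Wang, S., Zech, J. (2026). Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.
- Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- Ji, Z., Telgarsky, M. (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.
- Krishnapriyan, A., et al. (2021). Characterizing possible failure modes in physics-informed neural networks. *NeurIPS*.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Li, Y., Zhang, G. (2026). Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.
- Li, Z., et al. (2024). Physics-informed neural operator for learning partial differential equations. *ACM/IMS J. Data Sci.* 1.
- Lions, J.-L., Magenes, E. (1972). *Non-Homogeneous Boundary Value Problems and Applications I, II*. Springer.
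- Müller, J., Zeinhofer, M. (2023). Achieving high accuracy with PINNs via energy natural gradient descent. *ICML*.
- Nguyen, M., Mücke, N. (2024). Optimal convergence rates for neural operators. arXiv:2412.17518.
- Nguyen, M., Mücke, N. (2026). Random features for operator-valued kernels: Bridging kernel methods and neural operators. arXiv:2603.00971.
- Reinhardt, N., Wang, S., Zech, J. (2024). Statistical learning theory for neural operators. arXiv:2412.17582.
- Riedl, K., Sirignano, J., Spiliopoulos, K. (2026). Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit. arXiv:2611.34452.
- Temam, R. (1995). *Navier–Stokes Equations and Nonlinear Functional Analysis*. SIAM.
- Wang, S., Sankaran, S., Perdikaris, P. (2024). Respecting causality for training physics-informed neural networks. *Comput. Methods Appl. Mech. Eng.* 421.
- Wang, S., Wang, H., Perdikaris, P. (2021). Learning the solution operator of parametric partial differential equations with physics-informed DeepONets. *Sci. Adv.* 7.
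- Xu, X., Li, Y., Huang, Z. (2024). Convergence analysis of wide shallow neural operators within the framework of neural tangent kernel. Preprint.
- Yau, S.-T. (1978). On the Ricci curvature of a compact Kähler manifold and the complex Monge–Ampère equation I. *Comm. Pure Appl. Math.* 31.
- Zhao, W., Luo, T. (2025). Convergence guarantees for gradient-based training of neural PDE solvers. arXiv:2505.14002.

## A Additional Material

### A.1 Examples

Suppose that $\mathcal R$ restricts to a real-analytic map $\mathcal U\times\mathcal V_1\to\mathcal W_1$ of Banach spaces, with $\mathcal V_1\hookrightarrow H^{k'}$ and $k'>k+3d/2$. Suppose also that $G^*:\mathcal K\to\mathcal V_1$ is continuous, that $G^*(0)=0$, and that $\mathcal R'(u,G^*(u)):\mathcal V_1\to\mathcal W_1$ is invertible.

The analytic implicit function theorem then extends $G^*$ near every point of the compact set $\mathcal K$. By local uniqueness, the extensions agree on a uniform neighborhood. Assumption 3.2 follows for every $q\in(k+d,k'-d/2)$.

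In the examples below, continuity of $G^*$ follows from uniqueness and the implicit function theorem. The residual is smooth on $\mathcal U\times\mathcal V$, and its linearization is also invertible from $\mathcal V$ to $\mathcal W$. Compactness of $\mathcal K$ gives Assumption 3.3. The radius of $\mathcal K$ is arbitrary.

**Nonlinear Darcy flow.** Let $\mathcal X$ be a smooth domain with nonempty boundary, $d\le3$, and $u=(a,f)\in H^6(\mathbb T^d)^2$. Put
$$\mathcal R(u,v)=\big(-\nabla\cdot(e^a\nabla v)+v^3-f,\ v|_{\partial\mathcal X}\big).$$
Take $k=2$, $\mathcal V=H^2$, $\mathcal W=L^2\times H^{3/2}(\partial\mathcal X)$, $\mathcal V_1=H^7$ and $\mathcal W_1=H^5\times H^{13/2}(\partial\mathcal X)$. The solution exists and is unique by monotonicity. The linearization $-\nabla\cdot e^a\nabla+3v^2$ is coercive. Regularity and invertibility in both pairs of spaces follow from elliptic regularity (Lions and Magenes, 1972).

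**Navier–Stokes.** Let $u\in H^{13}(\mathbb T^2)$ be the initial vorticity. For any viscosity $\nu>0$ and any finite time horizon, put
$$\mathcal R(u,v)=\big(\partial_tv+(\nabla^\perp\Delta^{-1}v)\cdot\nabla v-\nu\Delta v,\ v(0)-u\big),$$
where $\Delta^{-1}$ acts on the mean-free part. After rescaling time, $\mathcal X=(0,\frac12)\times\mathbb T^2$.

Let $E_j=L^2_tH^{2j}_x\cap H^j_tL^2_x$. Take $k=2$, $\mathcal V=E_1$, $\mathcal W=E_0\times H^1$, $\mathcal V_1=E_7\subset H^7$ and $\mathcal W_1=E_6\times H^{13}$. Two-dimensional solutions are global, unique and retain their Sobolev regularity (Temam, 1995). The nonlinearity is bounded and bilinear in both pairs. The linearization is the heat operator plus lower-order terms, so it is invertible by parabolic regularity and Gronwall's inequality.

**Monge–Ampère.** On $\mathbb T^d$, put $\mathcal R(u,v)=\det(I+\nabla^2v)-e^{u+v}$. Take $k>2+d/2$, $\mathcal V=H^k$ and $\mathcal W=H^{k-2}$. For large $\ell$, take $\mathcal U=\mathcal W_1=H^\ell$ and $\mathcal V_1=H^{\ell+2}$.

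The theorem of Aubin (1978) and Yau (1978), applied on a flat complex torus, gives a unique solution with $I+\nabla^2v>0$. It lies in $\mathcal V_1$ by elliptic regularity. The linearization is
$$h\mapsto e^{u+v}\big(\operatorname{tr}[(I+\nabla^2v)^{-1}\nabla^2h]-h\big),$$
which is invertible by the maximum principle.

### A.2 Training without Continuation

The rule of Definition 2.1 cannot simply be dropped. On $\mathbb T^1$, with $\mathcal V=H^2$ and $\mathcal W=L^2$, consider
$$-v''+(1-u)v+v^3=u$$
for constant inputs $u\in[0,1]$. The unique solution is constant, and $1-u+3v^2>0$ along the branch. Hence our assumptions hold.

Now train only on $u=1$, where $G^*(u)=1$. At initialization, the residual is $-1$ and the linearization is $h\mapsto-h''$, whose range is orthogonal to the constants. The gradient vanishes, so neither (2.1) nor (2.2) with $s_t\equiv1$ ever moves, at any width.

## B Proofs

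**Notation.** Constants $C$ may depend on the problem and on the exponents fixed in a statement. They do not depend on $p,M,L,n,\varepsilon,\xi$ or the inputs. Output functions carry the $H^k$ norm unless another is indicated.

Fix $k''$ with $k<k''<\min\{k+1,q-d\}$. Since $\|\chi_j\|_{C^{k''}}\le Cj^{k''/d}$ and $\beta>1$, every $u\in\mathcal K$ satisfies
$$\sum_j\log(j+1)\big(|A_j(u)|+\|c_j\|_{C^{k''}}\big)\le C,\qquad\sum_jj^{2\tau}A_j(u)^2\le C_\tau\quad(\tau<\beta-\tfrac12).\tag{B.1}$$

Split $b=(b^0,b^A,b^c)$ in the same way as $J$. Put $\|w\|_*^2=\sum_jj^{-\beta}w_j^2$ and
$$S(b)=1+\|b^A\|_*+\sum_j|b_j^c|\,\|c_j\|_{C^{k''}} .$$
Then $S$ is $C$-Lipschitz, and each of its moments under $\pi$ is bounded uniformly in $p$. Moreover, $|\langle w,A(u)\rangle|\le C\|w\|_*$.

The tangent features of one neuron are
$$\varphi(u,b)=\big(\sigma(\langle b,J(u)\rangle),\ \sigma'(\langle b,J(u)\rangle)J(u)\big)\in(H^k)^{\tilde d+1}.$$
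By the chain rule, for each component $i$ and each multi-index $|\nu|\le k$,
$$\partial_x^\nu\varphi_i(u,b)(x)=f_i(u)\sum_{l=0}^{k+1}P_{i\nu l}(b^c,x)\,\sigma^{(l)}\big(\langle b^A,A(u)\rangle+b^0+\langle b^c,c(x)\rangle\big).\tag{B.2}$$
Here $|P_{i\nu l}|\le CS(b)^k$, and $f_i(u)$ is $1$, $A_j(u)$ or $\|c_j\|_{C^k}$. In particular, $\sum_i\sup_uf_i(u)^2\le C$.

Finally, let $\Phi(u)=\varphi(u,\cdot)-\varphi(0,\cdot)$. This is an element of $\mathcal H=L^2(\pi;(H^k)^{\tilde d+1})$ with norm at most $C$.

### B.1 Proof Organization and Error Decomposition

We construct a parameter $\theta^*$ near $\theta_0$ for which
$$r_t=T_t(\theta_t-\theta^*)+\text{approximation error}+\text{linearization error}.$$
Sections B.2 and B.3 bound the two errors. Section B.4 shows that the updates make progress towards $\theta^*$, and Section B.5 proves the lower bound. The estimates for tanh features are in Section B.6, and a uniform law of large numbers is in Section B.7.

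### B.2 Bounding the Approximation Error

**Proposition B.1.** *Let $\gamma\in(0,1]$. For all small $\xi$ and all $p\ge\xi^{-2}$, there is $h\in L^2(\pi)$ with $\|h\|_{L^2(\pi)}\le C\xi^{-\gamma/2}$ and $S\le C$ on $\{h\ne0\}$, such that $F(u)=\mathbb E_b[h(b)\sigma(\langle b,J(u)\rangle)]$ satisfies*
$$\sup_{u\in\mathcal K}\|F(u)-G^*(u)\|\le\xi/8 .$$

*Proof.* After composing with a Sobolev extension operator, $G^*$ takes values in $H^{k'}(\mathbb T^d)$. For $a,c\in\mathbb C^p$, put
$$g(a,c)=\sum_{j\le p}j^{q/d}\,c_j\int_{\mathbb T^d}\chi_j\,G^*\Big(\sum_{i\le p}\frac{a_ie_i}{\sqrt i\,\log(i+1)}\Big)dx .$$
The argument of $G^*$ lies within $C\|a-A(u)\|_\infty+Rp^{-\beta}$ of $u$. Also, $\sum_jj^{q/d}|\langle v,\chi_j\rangle_{L^2}|\le C\|v\|_{H^{k'}}$. Hence $g$ is holomorphic and bounded on a sup-norm neighborhood of
$$\mathcal Z=\{(A(u),c(x)):u\in\mathcal K,\ x\in\mathbb T^d\},$$
with radius and bound independent of $p$.

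The function $G^p(u)=g(A(u),c(\cdot))$ is obtained from $G^*$ by truncating the input and the output to $p$ modes. Cauchy's estimate gives
$$\|G^p(u)-G^*(u)\|\le C\big(p^{-\beta}+p^{-(k'-k)/d}\big)\le C\xi^2 .$$

Let $\vartheta=1-k/k''$, and interleave the coordinates of $a$ and $c$. By (B.1), Proposition B.6 applies to a multiple of $g$, with accuracy $\xi^{4/\vartheta}$ and exponent $\vartheta\gamma/8$. It provides $h$ with the stated norm and support, and $\|F(u)-G^p(u)\|_\infty\le C\xi^{4/\vartheta}$.

The support condition gives $\|F(u)\|_{C^{k''}}\le C\xi^{-\gamma/2}$, while $\|G^p(u)\|_{C^{k''}}\le C$. The interpolation inequality $\|v\|_{C^k}\le C\|v\|_\infty^\vartheta\|v\|_{C^{k''}}^{1-\vartheta}$ yields $\|F(u)-G^p(u)\|\le C\xi^3$. ∎

### B.3 Bounding the Linearization Error

We first treat the nonlinearity of the network, and then that of the equation.

**Proposition B.2.** *Fix $\eta\in(0,\frac12]$ and $\delta\in(0,1)$, and put $\gamma=\eta/(7(k+3))$. Let $\xi$ be small, $B=\xi^{-\gamma}$ and $M,p\ge\xi^{-2-\eta}$. With probability at least $1-\delta$, there is $\theta^*$ with $\|\theta^*-\theta_0\|\le B$ such that the following hold for all inputs in $\mathcal K$ and all parameters in $\mathcal B=\{\theta:\|\theta-\theta^*\|\le2B\}$.*

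*(a) $\|\nabla G_\theta(u)(\theta-\theta^*)-(G_\theta(u)-G^*(u))\|\le\xi$.*

*(b) The map $s\mapsto G_\theta(su)-G^*(su)$ is $M^\eta$-Lipschitz on $[0,1]$.*

*(c) For finitely many $\omega_j\in\mathbb R$, $\theta^{(j)}\in\mathcal B$ and $u_j\in\mathcal K$,*
$$\Big\|\sum_j\omega_j\nabla G_{\theta^{(j)}}(u_j)\Big\|\le\Big\|\sum_j\omega_j\Phi(u_j)\Big\|_{\mathcal H}+(\xi+M^{-0.24})\sum_j|\omega_j| .$$

*Proof.* Take $h,F$ from Proposition B.1, and let $b_m$ denote the initial inner weights. Obtain $\theta^*$ from $\theta_0$ by adding $h(b_m)/\sqrt M$ to each $a_m$. Then $G_{\theta^*}(u)=F_M(u)-F_M(0)$, where $F_M$ is the empirical version of $F$ based on $b_1,\dots,b_{M/2}$. Let $K(u,u')=\mathbb E_b\langle\varphi(u,b),\varphi(u',b)\rangle$, and let $K_M$ be its empirical version.

Apply Proposition B.8 to each term arising from (B.2), and integrate over $x$. This gives
$$\mathbb E\sup_u\|F_M(u)-F(u)\|^2\le C\xi^{-\gamma}/M=o(\xi^2),\qquad\mathbb E\sup_{u,u'}|K_M-K|\le CM^{-1/2}.$$
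Also $\mathbb E\|\theta^*-\theta_0\|^2\le C\xi^{-\gamma}=o(B^2)$. By Markov's inequality and the moment bounds for $S$, with probability at least $1-\delta$,
$$\|\theta^*-\theta_0\|\le B,\quad\sup_u\|G_{\theta^*}(u)-G^*(u)\|\le\frac\xi2,\quad\sup|K_M-K|\le\frac{M^{-0.48}}4,\quad\max_mS(b_m)\le M^\gamma .$$

Put $\Lambda=3M^\gamma$. Every $\theta\in\mathcal B$ satisfies $\|\theta-\theta_0\|\le\Lambda$, so each of its neurons has $|a|\le2\Lambda$ and $S(b)\le C\Lambda$. In this range, the second derivative of $(a,b)\mapsto a\sigma(\langle b,J(u)\rangle)\in C^k$ has norm at most $C\Lambda^{k+1}$. Summing over neurons with Cauchy–Schwarz gives
$$\|\nabla G_\theta(u)-\nabla G_{\theta_0}(u)\|\le CM^{-1/2}\Lambda^{k+2}.\tag{B.3}$$
The Taylor remainder between $\theta$ and $\theta^*$ is therefore at most $CM^{-1/2}\Lambda^{k+3}\le CM^{-1/2+\eta/7}$. This is $o(\xi)$, because $(2+\eta)(\frac12-\frac\eta7)>1$. Part (a) follows.

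The derivative $\partial_sG_\theta(su)$ vanishes at $\theta_0$. It is $M^{-1/2}$ times a sum of terms $a\sigma'(\langle b,J(su)\rangle)\langle b^A,A(u)\rangle$, each $C\Lambda^{k+2}$-Lipschitz in $(a,b)$. Its norm is thus at most $C\Lambda^{k+3}\le CM^{\eta/7}$. Since $\|\partial_sG^*(su)\|\le C$, part (b) follows.

Finally, the squared Hilbert–Schmidt norm of $\sum_j\omega_j\nabla G_{\theta_0}(u_j)$ is the empirical version of $\|\sum_j\omega_j\Phi(u_j)\|^2_{\mathcal H}$. The two differ by at most $4(\sum_j|\omega_j|)^2\sup|K_M-K|$. Together with (B.3), this proves (c). ∎

**Proposition B.3.** *On the event of Proposition B.2, let $\theta_t\in\mathcal B$, $\varepsilon\le(36\kappa^3)^{-1}$ and $L\ge M^\eta/\varepsilon$. Then*
$$\|r_t\|\le6\kappa^2\varepsilon,\qquad\|T_t(\theta_t-\theta^*)-r_t\|\le\tfrac14\|r_t\|+2\kappa\xi .\tag{B.4}$$
*For every parameter vector $z$,*
$$(2\kappa)^{-1}\|\nabla G_{\theta_t}(\bar u_t)z\|_{\mathcal V}\le\|T_tz\|\le2\kappa\|\nabla G_{\theta_t}(\bar u_t)z\|_{\mathcal V}.\tag{B.5}$$
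*If $u_t$ is accepted, then $\|G_{\theta_t}(u_t)-G^*(u_t)\|_{\mathcal V}\le2\kappa\|r_t\|$.*

*Proof.* Let $v=G^*(u)+e$ with $\|e\|_{\mathcal V}\le(12\kappa^2)^{-1}$. Write $\mathcal R(u,v)=\int_0^1\mathcal R'(u,G^*(u)+te)e\,dt$. Assumption 3.3 gives
$$\frac{\|e\|_{\mathcal V}}{2\kappa}\le\|\mathcal R(u,v)\|\le2\kappa\|e\|_{\mathcal V},\qquad\|\mathcal R(u,v)-\mathcal R'(u,v)e\|\le\tfrac32\kappa\|e\|_{\mathcal V}^2\le\tfrac14\|\mathcal R(u,v)\| .\tag{B.6}$$
It also shows that $\mathcal R'(u,v)$ is bounded below by $(2\kappa)^{-1}$ and above by $2\kappa$.

Let $e(s)=G_{\theta_t}(su_t)-G^*(su_t)$, so that $e(0)=0$. Suppose $\|e(s)\|_{\mathcal V}\le2\kappa\varepsilon$ at a grid point. By Proposition B.2(b), the error at the next grid point is at most $3\kappa\varepsilon\le(12\kappa^2)^{-1}$. If the residual there is below $\varepsilon$, then (B.6) improves this bound to $2\kappa\varepsilon$.

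By induction, $\|e(s_t)\|_{\mathcal V}\le3\kappa\varepsilon$. The bounds of the first paragraph therefore apply at $\bar u_t$. Together with Proposition B.2(a), they give all the claims. ∎

### B.4 Combining the Error Bounds

We work on the event of Proposition B.2 and write $\Delta_t=\theta_t-\theta^*$.

**Proof of Theorem 3.4.** Take $\xi=n^{-1/2}$, so that $B^2=n^\gamma$. By Proposition B.2(c) and (B.5), $\|T_t\|\le C_1$ whenever $\theta_t\in\mathcal B$, with $C_1$ independent of $\eta$ and $\delta$. Put $\alpha_0=1/(2C_1^2)$.

For $\theta_t\in\mathcal B$, (B.4) gives $\langle r_t,T_t\Delta_t\rangle\ge\frac12\|r_t\|^2-4\kappa^2\xi^2$. Hence
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\frac\alpha2\|r_t\|^2+\frac{8\alpha\kappa^2}n .$$
For large $n$ we have $B^2+8\alpha\kappa^2\le4B^2$. By induction, $\theta_0,\dots,\theta_n\in\mathcal B$ and $\sum_{t<n}\|r_t\|^2\le8n^\gamma/\alpha$.

A rejected input has $\|r_t\|\ge\varepsilon$, and an accepted one has error at most $2\kappa\|r_t\|$. In both cases, the clipped squared error is at most $\|r_t\|^2/\varepsilon^2$. The claim follows for large $n$, since $\gamma<\eta$. ∎

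**Proof of Theorem 3.5.** Take $\xi=\varepsilon^2$, so that $B^2=\varepsilon^{-4\gamma}$. Accepted inputs change nothing, so we number only the rejected ones. Let $N\le N_0:=\lceil\varepsilon^{-1/\beta-\eta/2}\rceil$. Suppose that there are at least $N$ rejections and that $\theta_0,\dots,\theta_{N-1}\in\mathcal B$.

*Step 1: The potential.* Let $V_t=\langle\Delta_t,H_t\Delta_t\rangle$ and $\ell_t=\|T_tH_{t+1}^{-1}T_t^*\|$. Expanding (2.2) gives
$$V_{t+1}=V_t+\|T_t\Delta_t-r_t\|^2-\|r_t\|^2+\langle r_t,T_tH_{t+1}^{-1}T_t^*r_t\rangle .$$
Since $\|r_t\|\ge\varepsilon$, (B.4) yields $\|T_t\Delta_t-r_t\|\le\|r_t\|/2$. Therefore
$$\lambda\|\Delta_N\|^2\le V_N\le\lambda B^2-\tfrac34\varepsilon^2N+36\kappa^4\varepsilon^2\sum_{t<N}\ell_t .\tag{B.7}$$

*Step 2: Reduction to a scalar kernel.* Write $Q_j=\nabla G_{\theta_j}(\bar u_j)$. For any $\omega\in\mathbb R^{t+1}$ and any $z$, (B.5) gives
$$\|T_tz\|\le4\kappa^2\sum_{j\le t}|\omega_j|\,\|T_jz\|+2\kappa\Big\|Q_t-\sum_{j\le t}\omega_jQ_j\Big\|\,\|z\| .$$
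We have $\ell_t=\sup_z\|T_tz\|^2/\langle z,H_{t+1}z\rangle$. By Cauchy–Schwarz,
$$\ell_t\le16\kappa^4\Big(\|\omega\|^2+\lambda^{-1}\Big\|Q_t-\sum_{j\le t}\omega_jQ_j\Big\|^2\Big).$$

Put $\Phi_j=\Phi(\bar u_j)$ and $\Sigma_t=\sum_{j<t}\Phi_j\otimes\Phi_j$. Choose $\omega$ to attain
$$\bar\ell_t:=\min_\omega\Big(\|\omega\|^2+\lambda^{-1}\Big\|\Phi_t-\sum_{j\le t}\omega_j\Phi_j\Big\|^2_{\mathcal H}\Big)=\langle\Phi_t,(\lambda+\Sigma_{t+1})^{-1}\Phi_t\rangle=1-\frac{\det(I+\Sigma_t/\lambda)}{\det(I+\Sigma_{t+1}/\lambda)} .$$
Then $\|\omega\|\le1$, so $1+\sum_j|\omega_j|\le2\sqrt N$. Also $N/\lambda\le2\varepsilon^{-2.25}$. Proposition B.2(c) gives
$$\ell_t\le C\bar\ell_t+CN\varepsilon^{2.4}/\lambda\le C\bar\ell_t+C\varepsilon^{0.15}.$$

*Step 3: The determinant.* Since $1-x\le-\log x$, we have $\sum_{t<N}\bar\ell_t\le\log\det(I+\Sigma_N/\lambda)$. Let $D=\lceil\varepsilon^{-1/\beta-\gamma}\rceil$. The eigenvalues of $\Sigma_N$ are at most $CN$. By Proposition B.7, those beyond the $D$-th sum to at most $CND^{-2\tau}$, for any fixed $\tau<\beta-\frac12$. Hence
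$$\log\det(I+\Sigma_N/\lambda)\le D\log(1+CN/\lambda)+CND^{-2\tau}/\lambda .$$
Choose $\tau$ so close to $\beta-\frac12$ that $2\tau(1/\beta+\gamma)>2-1/\beta$. Then, as $\varepsilon\to0$ and uniformly in $N\le N_0$,
$$\sum_{t<N}\ell_t\le C\varepsilon^{-1/\beta-2\gamma}+o(1)N .$$

*Conclusion.* For small $\varepsilon$, (B.7) becomes
$$\lambda\|\Delta_N\|^2+\tfrac12\varepsilon^2N\le\lambda(B^2+C\varepsilon^{-2\gamma})\le2\lambda B^2 .$$
Thus $\theta_N\in\mathcal B$, which continues the induction. Moreover $N\le4\varepsilon^{-1/\beta-4\gamma}<N_0$, since $4\gamma<\eta/2$. So $N_0$ rejections never occur, and all iterates stay in $\mathcal B$. The bound for accepted inputs follows from Proposition B.3. ∎

**Proof of Corollary 3.6.** The input $u_t$ is independent of $\theta_t$, so $(\theta_t,u_t)$ and $(\theta_t,u)$ have the same law. Take expectations in the two theorems and divide by $n$. ∎

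**Remark B.4 (Exact labels).** Let $\mathcal V=\mathcal W=H^k$ and $\mathcal R(u,v)=v-G^*(u)$. Then one label per input suffices. Set $s_t=1$, reject when $\|r_t\|\ge\varepsilon$, and multiply both $r_t$ and $T_t$ by $\varepsilon/\|r_t\|\le1$ before applying (2.2). The scaled quantities satisfy (B.4) by Proposition B.2(a). Steps 2 and 3 hold with $Q_t$ and $\Phi_t$ multiplied by the same factor. The conclusion of Theorem 3.5 is therefore unchanged.

### B.5 The Lower Bound

**Proof of Theorem 3.7.** We use random multilinear forms of Kahane–Salem–Zygmund type. Fix an integer $l$ with $(\beta+\frac1{2l})^{-1}\ge\beta^{-1}-\eta$. For independent uniform signs $\omega_i$, $i\in[N]^l$, put
$$g_\omega(u)=c_lN^{-1/2}\sum_{i\in[N]^l}\omega_i\prod_{j=1}^l\langle u,e_{(j-1)N+i_j}\rangle .$$

At fixed real unit vectors, the $l$-linear form with coefficients $\omega_i$ exceeds $x$ in modulus with probability at most $2e^{-x^2/2}$, by Hoeffding's inequality. The sphere of $\mathbb R^N$ has a $\frac1{2l}$-net with at most $(5l)^N$ points. The norm of the form is at most twice its maximum over the product of these nets. So this norm is at most $C_l\sqrt N$ with probability at least $3/4$. Passing to the complex ball of radius $2$ costs a factor $4^l$. For small $c_l$, we conclude that $g_\omega\mathbf 1\in\mathcal G$ with probability at least $3/4$.

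The $D=N^l$ inputs $u^{(i)}=l^{-1/2}(lN)^{-\beta}\sum_je_{(j-1)N+i_j}$ lie in $\mathcal K$, and
$$g_\omega(su^{(i)})=s^l\,\omega_i\,c_l'N^{-\beta l-1/2}.$$
Take the largest $N$ with $c'_lN^{-\beta l-1/2}\ge\varepsilon$. Then $D\ge c\,\varepsilon^{-1/\beta+\eta}$. Let $\rho$ give mass $m=\min\{1/D,1/(2n)\}$ to each $u^{(i)}$, and the remaining mass to $0$.

With probability $Dm(1-m)^n\ge Dm/2$, the test input is some $u^{(i)}$ that was not sampled. Conditionally on such inputs, $\omega_i$ is independent of the learner's information. The error is then at least $\varepsilon$ with probability at least $1/2$. With probability at least $1/4$, this happens and also $g_\omega\mathbf 1\in\mathcal G$. Hence some member of $\mathcal G$ has failure probability at least $Dm/8$. ∎

### B.6 Technical Inequalities

Notation introduced in this section is local to it. The first bound recovers Fourier modes from translates of tanh.

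**Proposition B.5.** *Let $W,Q\ge1$, and let $\mu$ be a signed measure on $[-W,W]$ of total variation at most $1$. Put $\psi(y)=\int\tanh(y+a)\,d\mu(a)$, and let $\|\psi\|_2$ be its norm under the standard Gaussian. For all integers $m\ge1$ and all $|\omega|\le2m$,*
$$\Big|\int e^{i\omega a}d\mu(a)\Big|\le C_{W,Q}\,e^{5m}\big(\|\psi\|_2+e^{-Qm}\big).$$

*Proof.* With $t=\tanh y$ and $z=\tanh a$,
$$\tanh(y+a)=z+(1-z^2)\sum_{j\ge1}(-z)^{j-1}t^j .$$
Truncation at degree $N$ has error at most $2(\tanh W)^N$. So there is a polynomial $P$ of degree $N\le C_1m$ with $|\psi(y)-P(\tanh y)|\le2e^{-Qm}$ on $\mathbb R$.

Choose $t_0<1$ with $C_1\operatorname{arcosh}(1/t_0)\le1$. For Gaussian $y$, the density of $\tanh y$ is bounded below on $[-t_0,t_0]$. The Nikolskii and Chebyshev inequalities give
$$\sup_{[-1,1]}|P|\le C(N+1)e^{N\operatorname{arcosh}(1/t_0)}\|P\|_{L^2[-t_0,t_0]} .$$
Hence $\|\psi\|_\infty\le Cme^m(\|\psi\|_2+e^{-Qm})$.

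Next,
$$\int_{\mathbb R}\psi'(y)e^{-i\omega y}dy=\frac{\pi\omega}{\sinh(\pi\omega/2)}\int e^{i\omega a}d\mu(a),$$
and the prefactor is at least $e^{-\pi m}$. Since $|\psi'(y)|\le Ce^{-2|y|}$, the range $|y|>Qm$ contributes at most $Ce^{-Qm}$. Integration by parts bounds the rest by $Cm^2\|\psi\|_\infty$. The claim follows because $\pi+1<5$. ∎

The next result is the main approximation theorem. Its constants do not depend on the dimension.

**Proposition B.6.** *For all $R\ge1$ and $\gamma>0$ there are $C,W$ with the following property. Let $\mathcal Z\subset\mathbb R^P$ be compact, with $\sum_j\log(j+1)|z_j|\le R$ on $\mathcal Z$. Let $g$ be holomorphic and bounded by $1$ on the complex sup-norm $1/R$-neighborhood of $\mathcal Z$, and real on $\mathcal Z$. Let $(w_0,w)$ be standard Gaussian in $\mathbb R^{1+P}$.*

*For each $\xi\in(0,1)$ there is a function $h$ that vanishes outside $\Omega=\{|w_j|\le W\sqrt{\log(j+1)}\text{ for all }j\ge1\}$ and satisfies*
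$$\|h\|_2\le C\xi^{-\gamma},\qquad\sup_{z\in\mathcal Z}\big|g(z)-\mathbb E[h(w_0,w)\tanh(w_0+\langle w,z\rangle)]\big|\le\xi .$$

*Proof.* Fix $Q\ge1$, and let $m\ge1$ be an integer. Write $X\lesssim Y$ for $X\le Ce^{C_0m}Y$. Here $C$ depends on $R$ and $Q$, while **$C_0$ depends only on $R$**. Fixed powers of $m$ are $\lesssim1$, even if the exponent depends on $Q$.

Let $\mu$ be a signed measure on $\mathcal Z$ of total variation at most $1$, and put $\Psi(w_0,w)=\int\tanh(w_0+\langle w,z\rangle)\,d\mu(z)$. We show that, for a suitable $W=W(R,Q)$,
$$\Big|\int g\,d\mu\Big|\lesssim\|\Psi1_\Omega\|_2+e^{-Qm}.\tag{B.8}$$

*Step 1: Taylor expansion in the tail.* Put $\vartheta=e^{-Q}/(4R)$. Choose $j_0$ with $3R/\sqrt{\log(j_0+1)}\le\vartheta$, and replace it by $P$ if $P<j_0$. Split $z=(y,\zeta)$ after coordinate $j_0$. On $\mathcal Z$,
$$\|\zeta\|_1\le\sum_{j>j_0}3\sqrt{\log(j+1)}\,|z_j|\le\vartheta .\tag{B.9}$$
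Let $Y$ be the projection of $\mathcal Z$ onto $y$. We can expand $g=\sum_\nu g_\nu(y)\zeta^\nu$ for complex $y$ within $1/(2R)$ of $Y$ and $\|\zeta\|_\infty\le1/(2R)$.

By Parseval's identity on the polytorus, the vector $\mathbf g(y)=(g_\nu(y))_{|\nu|<m}$ has Euclidean norm at most $(2R)^m$ there. By Cauchy's estimate, the homogeneous part of degree $l$ is at most $(2R\vartheta)^l$ on $\mathcal Z$. Discarding the degrees $l\ge m$ therefore costs at most $2e^{-Qm}$.

*Step 2: Fourier expansion in the head.* Let $N=\lceil Qm\rceil+j_0+1$. Convolve the indicator of the real $1/(8R)$-neighborhood of $Y$ with $N$ mollifiers of radius $1/(8RN)$, as in Hörmander (1983, Section 1.4). The resulting cutoff $\chi$ equals $1$ on $Y$ and is supported within $1/(4R)$ of $Y$. It satisfies $|\partial_j^l\chi|\le(CN)^l$ for $l\le N$.

Cauchy's estimate and Leibniz's rule give $\|\partial_j^N(\chi\mathbf g)\|\le(2R)^m(C_2N)^N$. Hence
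$$\|\widehat{\chi\mathbf g}(v)\|\le C(2R)^m\min\{1,(C_2N/\|v\|_\infty)^N\}.$$
Put $\mu_\nu(v)=\int e^{i\langle v,y\rangle}\zeta^\nu d\mu$. By (B.9), $\sum_\nu|\mu_\nu(v)|^2\le2$.

Choose $C_3=C_3(R,Q)$ with $C_3m\ge eC_2N$. Apply Fourier inversion to $\chi\mathbf g$ and integrate against $\zeta^\nu d\mu$. The frequencies $\|v\|_\infty>C_3m$ contribute $\lesssim e^{-Qm}$. Cauchy–Schwarz on the remaining ones yields
$$\Big|\int g\,d\mu\Big|\lesssim e^{-Qm}+\Big(\int_{\|v\|_\infty\le C_3m}\sum_{|\nu|<m}|\mu_\nu(v)|^2dv\Big)^{1/2}.\tag{B.10}$$

*Step 3: From monomials to ridge functions.* Let $\pi'$ be the Gaussian law of $w'=(w_j)_{j>j_0}$, conditioned on $|w_j|\le3\sqrt{\log(j+1)}$ for all $j>j_0$. This event has probability at least $1/2$. So $\pi'$ is a product measure bounded by twice the Gaussian.

Each marginal of $\pi'$ has density at least $0.24$ on $[-1,1]$. Comparison with the monic Legendre polynomial shows that its monic orthogonal polynomial of degree $l$ has norm at least $4^{-l}$.

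Let $p_\nu$ be the orthonormal product polynomials of $\pi'$, and let $|\nu|=l$. Every monomial of degree $l$ other than $(w')^\nu$ has a smaller exponent in some coordinate, and is thus orthogonal to $p_\nu$. Hence
$$\int p_\nu(w')\langle w',\zeta\rangle^ld\pi'=t_\nu\zeta^\nu\qquad\text{with }t_\nu\ge4^{-l}.$$
Put $\phi_{v,w'}(\omega)=\int e^{i\langle v,y\rangle+i\omega\langle w',\zeta\rangle}d\mu$. Bessel's inequality gives
$$\sum_{|\nu|=l}|\mu_\nu(v)|^2\le16^l\int|\phi_{v,w'}^{(l)}(0)|^2d\pi'(w').\tag{B.11}$$

*Step 4: Extrapolation from large frequencies.* By (B.9), $|\langle w',\zeta\rangle|\le\vartheta$. Let $T$ be the Taylor polynomial of $\phi=\phi_{v,w'}$ at $0$, of degree $m-1$. On $[0,2m]$,
$$|\phi-T|\le(2m\vartheta)^m/m!\le e^{m-Qm}.$$
The Lagrange basis polynomials for the nodes $m+1,\dots,2m$ are at most $(6m)^{m-1}/(m-1)!\le(6e)^m$ on the complex disc $|\omega|\le m$. Cauchy's estimate on this disc, with $l!\le m^l$, gives for $l<m$
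$$|\phi^{(l)}(0)|=|T^{(l)}(0)|\lesssim e^{-Qm}+\sum_{\omega=m+1}^{2m}|\phi(\omega)| .\tag{B.12}$$

*Step 5: Return to tanh.* At these nodes, $\phi_{v,w'}(\omega)=\int e^{i\omega\langle w,z\rangle}d\mu$ with $w=(v/\omega,w')$. For the frequencies in (B.10), $\|v/\omega\|_\infty\le C_3$ independently of $m$. With $W=\max\{3,2C_3\}$, the vector $w$ meets the constraints of $\Omega$, and $|\langle w,z\rangle|\le2WR$ on $\mathcal Z$.

Apply Proposition B.5 to the image of $\mu$ under $z\mapsto\langle w,z\rangle$:
$$|\phi_{v,w'}(\omega)|\lesssim\|\Psi(\cdot,w)\|_2+e^{-Qm}.$$
Square this bound and integrate in $v$ and $w'$. The substitution $v\mapsto v/\omega$ costs a factor at most $(2m)^{j_0}$, and the Gaussian density is bounded below on $[-C_3,C_3]^{j_0}$. Together with (B.10)–(B.12), this proves (B.8).

*Step 6: Duality.* Consider the functions $\mathbb E[h\tanh(w_0+\langle w,\cdot\rangle)]$ with $h$ supported in $\Omega$ and $\|h\|_2\le B$. By the Hahn–Banach theorem, the distance in $C(\mathcal Z)$ from $g$ to this convex set is
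$$\sup_\mu\Big(\int g\,d\mu-B\|\Psi1_\Omega\|_2\Big).$$
By (B.8), it is at most $Ce^{(C_0-Q)m}$ when $B=Ce^{C_0m}$. We may assume $C_0\ge1$. Take $Q=C_0(1+1/\gamma)$, and the smallest $m$ for which this bound is below $\xi$. Then $B\le C\xi^{-\gamma}$. ∎

**Proposition B.7.** *Let $0<\tau<\beta-\frac12$. For each integer $D\ge1$ there is a subspace of $\mathcal H$ of dimension at most $D$ whose distance from $\Phi(u)$ is at most $CD^{-\tau}$ for all $u\in\mathcal K$.*

*Proof.* It suffices to prove the following for all $\tau\in(\frac12,\beta-\frac12)$ and all small $\eta>0$. For each real $D\ge1$, a subspace of dimension at most $CD^{1+\eta}$ approximates every $\varphi(u,\cdot)$ with squared error at most $CD^{-2\tau+\eta}$. The proposition follows by increasing $\tau$, taking $\eta$ small and rescaling $D$.

Write $a=A(u)$ and $w=b^A$, so that $\sum_jj^{2\tau}a_j^2\le C$ by (B.1). We construct a space $V_D$ of polynomials in $a$, of dimension at most $CD^{1+\eta}$, with the following property. For $l\le k+1$, the function $\sigma^{(l)}(\langle w,a\rangle+y)$ has an approximation in $V_D$ with coefficients depending on $(w,y)$. Its mean square error over $w$ is at most $CD^{-2\tau+\eta}$, uniformly in $a$ and $y\in\mathbb R$. For bounded $D$ the zero function suffices, so let $D$ be large.

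*Step 1: Frequencies.* From $\tanh x=\int_0^\infty\sin(\omega x)/\sinh(\pi\omega/2)\,d\omega$, we obtain
$$\sigma^{(l)}(\langle w,a\rangle+y)-\sigma^{(l)}(y)=\operatorname{Im}\int_0^\infty\frac{(i\omega)^le^{i\omega y}\,(e^{i\omega\langle w,a\rangle}-1)}{\sinh(\pi\omega/2)}\,d\omega .$$
Put $\bar\omega=\tau\log D$. The frequencies outside $[D^{-\tau},\bar\omega]$ contribute at most $CD^{-\tau}$ in $L^2(w)$. On that interval, $\omega^l/\sinh(\pi\omega/2)$ has integral at most $C\log D$. It remains to approximate $e^{i\omega\langle w,a\rangle}$ for $\omega\le\bar\omega$, with squared error $D^{-2\tau+o(1)}$.

*Step 2: Hermite expansion.* With orthonormal Hermite polynomials $\mathrm H_\nu$,
$$e^{i\omega\langle w,a\rangle}=e^{-\omega^2\|a\|^2/2}\sum_\nu\frac{(i\omega)^{|\nu|}a^\nu}{\sqrt{\nu!}}\,\mathrm H_\nu(w).$$
The squared moduli of the coefficients form the law of independent Poisson variables $\nu_j$ with means $\omega^2a_j^2$.

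Put $K=\bar\omega^{2/(2\tau+1)}$. Since $\tau>\frac12$, we have $K=o(\log D)$. Define
$$\varrho_j^{2\tau}=1+(j/K)^{2\tau},\qquad\Lambda=\Big\{\nu:\prod_j\varrho_j^{\nu_j}\le D\Big\}.$$
By Markov's inequality, restricting the sum to $\Lambda$ has squared error at most
$$D^{-2\tau}\exp\Big(\sum_j\omega^2a_j^2(j/K)^{2\tau}\Big)\le D^{-2\tau}e^{CK}.$$
With $s=1+\eta/2$, we also have
$$|\Lambda|\le D^s\prod_j(1-\varrho_j^{-s})^{-1}\le D^se^{CK}.$$
The last step holds because $x\mapsto-\log(1-(1+x^{2\tau})^{-s/(2\tau)})$ is decreasing and integrable on $(0,\infty)$.

*Step 3: The radial factor.* Let $x=\omega^2\|a\|^2/2\le C\bar\omega^2$. Without the factor $e^{-x}$, the truncated sum has norm at most $e^x$. A Taylor polynomial of degree $N\le C\bar\omega^2$ approximates $e^{-x}$ within $e^{-x}D^{-\tau}$ on this range. Thus
$$V_D=\operatorname{span}\{\|a\|^{2i}a^\nu:0\le i\le N,\ \nu\in\Lambda\}$$
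has the required properties.

*Step 4: The tangent features.* Insert these approximations into (B.2), using that $b^A$ is independent of $(b^0,b^c)$. For components with constant $f_i$, use $V_D$. For the component with $f_i(u)=a_j$, use $a_jV_{D/j}$ if $j\le D$, and zero otherwise.

The total number of polynomials is at most $C\sum_j(D/j)^{1+\eta}\le CD^{1+\eta}$. The squared error is at most
$$CD^{-2\tau+\eta}+C\sum_ja_j^2(D/j)^{-2\tau+\eta}\le CD^{-2\tau+\eta}.$$
The coefficients of these polynomials are elements of $\mathcal H$ that do not depend on $u$. They span the desired subspace. ∎

### B.7 Concentration Inequalities

**Proposition B.8.** *Let $g_1,g_2$ be bounded Lipschitz functions, and let $Y(b),y(b)$ be real and measurable with $\mathbb E[Y^2S^2]<\infty$. Put*
$$Z_{u,u'}(b)=Y(b)\,g_1\big(\langle b^A,A(u)\rangle+y(b)\big)\,g_2\big(\langle b^A,A(u')\rangle+y(b)\big).$$
*For independent $b_1,\dots,b_N\sim\pi$,*
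$$\mathbb E\sup_{u,u'\in\mathcal K}\Big|\frac1N\sum_{m\le N}Z_{u,u'}(b_m)-\mathbb EZ_{u,u'}\Big|^2\le\frac CN\,\mathbb E[Y^2S^2].$$

*Proof.* Condition on the $b_m$, put $Y_m=Y(b_m)$, and let $\epsilon_m$ be independent signs. For $\mathcal T\subset\mathbb R^N$, define
$$\mathfrak R(\mathcal T)^2=\mathbb E_\epsilon\sup_{t\in\mathcal T}\Big|\sum_m\epsilon_mY_mt_m\Big|^2 .$$
By the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), coordinatewise $1$-Lipschitz maps that fix $0$ increase $\mathfrak R$ by a factor of at most $2$. Adding a fixed vector with bounded entries adds at most $C(\sum_mY_m^2)^{1/2}$.

Since $\|\cdot\|_*$ is a Hilbert norm, the set $\{(\langle b_m^A,A(u)\rangle)_m:u\in\mathcal K\}$ satisfies
$$\mathfrak R^2\le C\,\mathbb E_\epsilon\Big\|\sum_m\epsilon_mY_mb_m^A\Big\|_*^2\le C\sum_mY_m^2S(b_m)^2 .$$
By contraction, the same bound holds for each of the two factors, and hence for their sum and difference. Now use $4g_1g_2=(g_1+g_2)^2-(g_1-g_2)^2$ and contract once more, as squaring is Lipschitz on bounded sets. Symmetrization and expectation over the $b_m$ finish the proof. ∎
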